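\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Test Loss Rates for the Exponential Loss\\ on Separable Data and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential loss is the standard model for the implicit bias of gradient descent on separable data. Being neither Lipschitz nor smooth, it is excluded from the known test loss bounds. We determine its test loss. For data in the unit ball with margin $\gamma\le 1/2$, the best worst-case exponential loss of a linear predictor learned from $n$ examples is $\Theta(n^{-2\gamma/(1+\gamma)})$, with universal constants. Thus the margin enters the exponent of the rate. Early-stopped gradient descent and one-pass SGD attain this rate, with optimal dependence on the confidence level. We then consider general convex self-bounded objectives. Their minimax rate is exactly the same, and is attained by a minimum-norm rule. However, for small $\gamma$, optimally stopped gradient descent attains only $n^{-\gamma+o(1)}$, and so needs nearly the square of the optimal number of examples. Finally, when nonlinear predictors are allowed, the minimax exponential loss on separable data jumps from order $n^{-1/2}$ to order $n^{-1}$ at $\gamma=1/3$.
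\end{abstract}

\section{Introduction}

Linear classification with separable data has become a main testing ground for theories of why unregularized gradient methods generalize. \citet{soudry} showed that gradient descent (GD) on an exponentially-tailed loss converges in direction to the max-margin predictor. This result and its refinements \citep{jt,nacson,jdst} depend on the \emph{right} tail of the loss. The exponential loss $e^{-x}$ and the logistic loss have the same right tail, and are often treated as interchangeable.

Finite-time guarantees came later. \citet{shamir} bounded the zero-one error of GD. \citet{sk22} used algorithmic stability to bound the test loss itself, for convex objectives that are realizable and self-bounded. For the logistic loss, with $T$ steps, $n$ examples and margin $\gamma$, their bound is $\widetilde O(1/\gamma^2T+1/\gamma^2n)$. Subsequent work treats quadratically bounded losses \citep{telgarsky} and gives tight bounds for classes of smooth losses \citep{sk23}.

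None of these test loss bounds applies to $e^{-x}$. In their last appendix, \citet{sk22} prove that GD is as stable on this loss as on the logistic loss, but express the belief that stability cannot establish generalization for it. This leaves a more basic question. How large \emph{is} the test loss of GD under the exponential loss, and can any algorithm make it small?

In this paper, we answer both parts up to universal constants. The answer is governed by
\[
\kappa=\frac{1-\gamma}{2\gamma}.
\]
For unit step size and $T\ge1/\gamma^2$, the worst-case expected test loss of GD is
\[
\frac{\Theta(1)}{\gamma^2T}+\frac{\big(\Theta(1)\,\gamma^2T\big)^{\kappa}}{n}.
\]
Its minimum over $T$ is $\Theta(n^{-2\gamma/(1+\gamma)})$. No algorithm that returns a linear predictor does better, even in the plane. Reaching test loss $\eps$ therefore takes $(\Theta(1)/\eps)^{(1+\gamma)/2\gamma}$ examples, whereas $\widetilde O(1/\gamma^2\eps)$ suffice for the logistic loss.

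Our analysis is carried out in the general non-smooth setting of \citet{sk22}. It turns out that this setting is statistically no harder than linear classification. It is harder for GD, which remains optimal on log-convex objectives but loses almost half of the exponent on general convex ones. Table~\ref{tab} summarizes the rates.

The proofs combine two arguments. Stability controls \emph{how often} a test example has a much larger loss than the training examples. Implicit bias controls \emph{how large} that loss can be. For the latter, we show that on log-convex objectives the iterates of GD lie in a ball whose \emph{diameter} joins the origin to a point of small population loss. The usual analysis gives a ball with such a segment as its \emph{radius}. This factor of two appears in the exponent of the rate.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
\bfseries Objective & \bfseries GD, best stopping time & \bfseries Minimax over $w\in\R^d$\\
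\midrule
Exponential loss & $\Theta(n^{-2\gamma/(1+\gamma)})$ & $\Theta(n^{-2\gamma/(1+\gamma)})$\\
Self-bounded, log-convex & $\Theta(n^{-2\gamma/(1+\gamma)})$ & $\Theta(n^{-2\gamma/(1+\gamma)})$\\
Self-bounded, convex & $n^{-\gamma+o(1)}$ & $\Theta(n^{-2\gamma/(1+\gamma)})$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected test loss for $\gamma\le1/2$. The constants in $\Theta(\cdot)$ do not depend on $n$, $\gamma$ or $d\ge2$. The entry $n^{-\gamma+o(1)}$ is for fixed $\gamma$, and its lower bound requires $\gamma\le1/11$ and $d\ge3$.}
\label{tab}
\end{table}

\subsection{Summary of contributions}
\begin{itemize}
\item We bound the moments of the test loss of GD, at every time, on log-convex self-bounded objectives (Theorem~\ref{thm:gd}). We also give a high-probability bound for one-pass SGD (Theorem~\ref{thm:sgd}).
\item For general convex self-bounded objectives, we show that a minimum-norm rule attains the same rate (Theorem~\ref{thm:mn}). GD does not, whatever its stopping time (Theorem~\ref{thm:gen}).
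\item For the exponential loss we prove matching lower bounds, both for GD at every time and for all algorithms that return a linear predictor (Theorem~\ref{thm:low}).
\item We determine the minimax rate for arbitrary predictors (Theorem~\ref{thm:imp}).
\end{itemize}

\subsection{Discussion and some implications}

\paragraph{On the need for early stopping:}
With the logistic loss, $T=n$ is a nearly optimal stopping time. With the exponential loss and $\gamma<1/3$, the worst-case test loss at $T=n$ \emph{diverges} polynomially in $n$. One has to stop near $T=n^{2\gamma/(1+\gamma)}/\gamma^2$. \citet{mease} observed a related effect in experiments with AdaBoost, whose held-out exponential loss can blow up while its classification error stays small.

\paragraph{On what stability can prove:}
The doubt raised by \citet{sk22} is justified for the test loss: no argument can give a rate close to $1/n$, because that rate is false. Nevertheless, stability and implicit bias together give the optimal rate. For the zero-one error stability alone suffices; see Eq.~\eqref{eq:01}.

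\paragraph{On implicit vs.\ explicit regularization:}
The GD path and the $\ell_2$-regularization path are known to be close in several senses \citep{jdst,wu}. For Lipschitz or smooth losses, a constant factor in the distance to a good model changes only the constant in a risk bound. Here it changes the exponent. The minimum-norm rule needs about $\eps^{-(1+\gamma)/2\gamma}$ examples, and early-stopped GD may need $\eps^{-1/\gamma+o(1)}$, already in dimension three.

\section{Self-Bounded Stochastic Convex Optimization}

Let $\D$ be a distribution over a space $\mathcal Z$. Let $f:\R^d\times\mathcal Z\to(0,\infty)$ be convex and twice continuously differentiable in $w$. Given $n$ i.i.d.\ examples $z_1,\dots,z_n$, the population and empirical losses are
\[
F(w)=\E_{z\sim\D}f(w,z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^nf(w,z_i).
\]
Throughout, $0<\gamma\le1/2$, $p$ is an integer with $1\le p\le n/2$, and $C,C_0,C_1,\dots\ge1$ are universal constants. We write $\|X\|_p=(\E|X|^p)^{1/p}$. A bound on $\|X\|_p$ is a bound in expectation when $p=1$. By Markov's inequality, $X\le e\|X\|_p$ with probability at least $1-e^{-p}$. We often use
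\begin{equation}\label{eq:kappa}
\kappa\ge\frac12,\qquad \frac1\gamma=1+2\kappa\le e^{2\kappa},\qquad \frac1{1+\kappa}=\frac{2\gamma}{1+\gamma}.
\end{equation}
In particular, constants and fixed powers of $1/\gamma$ can be absorbed into a factor $C^\kappa$.

\subsection{The conditions on the objective}

\begin{assumption}[Realizability]\label{as:real}
For every $s\ge0$ there is $u_s\in\R^d$ with $\|u_s\|\le s/\gamma$ and $f(u_s,z)\le e^{-s}$ for all $z$. In particular, $f(0,z)\le1$.
\end{assumption}

\begin{assumption}[Self-boundedness]\label{as:self}
For all $w$ and $z$, $\|\nabla f(w,z)\|\le f(w,z)$ and $\|\nabla^2f(w,z)\|_{\rm op}\le f(w,z)$.
\end{assumption}

Both assumptions are in force throughout. The first is the realizability condition of \citet{sk22} for exponential tails. The second follows from their condition $\|\nabla^2f\|_{\rm op}\le c\|\nabla f\|\le c^2f$ for non-smooth losses, after rescaling $w$ so that $c=1$. It makes $\log f$ a $1$-Lipschitz function:
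\begin{equation}\label{eq:loglip}
f(w',z)\le e^{\|w-w'\|}f(w,z).
\end{equation}
We call the objective \emph{log-convex} if $\log f(\cdot,z)$ is convex for every $z$. Such objectives have a separating direction.

\begin{lemma}\label{lem:dir}
If $f$ is log-convex, there is a unit vector $w^*$ with $-\nabla f(w,z)\cdot w^*\ge\gamma f(w,z)$ for all $w,z$. Consequently, one may take $u_s=sw^*/\gamma$.
\end{lemma}

Proofs omitted from the main text appear in the appendices.

\subsection{Example: the exponential loss with margin}

Suppose that labeled examples $(x,y)$, with $y\in\{\pm1\}$, satisfy $\|x\|\le1$ and $yw^*\cdot x\ge\gamma$ for a unit vector $w^*$. Put $z=yx$ and $f(w,z)=e^{-w\cdot z}$. This objective is log-convex and satisfies both assumptions.

\section{Stability and implicit bias bounds}

\subsection{Preliminary: from deletions to moments}

By Eq.~\eqref{eq:loglip}, a small change in the model changes the loss by a small \emph{factor}. The next lemma turns this into moment bounds. Its proof expresses a moment as a sum over deleted subsets of a larger sample, an approach that \citet{hk} use for the zero-one error of the SVM.

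\begin{lemma}\label{lem:mom}
Let $A$ be a deterministic symmetric algorithm defined on samples of sizes $n,\dots,n+p$. Let $\Delta>0$ and let $\psi:(0,\infty)\to[0,M]$ be nondecreasing. Suppose that for every such sample $S=(z_i)_i$:
\begin{enumerate}
\item[(i)] $\frac1n\sum_i\psi\big(e^{1+\Delta}f(A(S),z_i)\big)\le\eps$;
\item[(ii)] there are weights $b_i\ge0$ with $\sum_ib_i\le B$ such that $\|A(S)-A(S')\|\le1+\sum_{i\in I}b_i$ whenever deleting the indices $I$ leaves a sample $S'$ of size $n$.
\end{enumerate}
Then, for $S\sim\D^n$,
\[
\big\|\E_z\psi(f(A(S),z))\big\|_p\le\eps+\frac{pBM}{\Delta n}.
\]
\end{lemma}

\begin{proof}
Fix $n+p$ examples. For $|J|\le p$, let $w^J$ and $b_i^J$ be the output and the weights after deleting $J$. Define
\[
\Phi(J)=\sum_{I\supseteq J,\ |I|=p}\ \prod_{i\in I\setminus J}\psi(f(w^I,z_i)),
\qquad \Phi_r=\max_{|J|=p-r}\Phi(J).
\]
Then $\Phi_0=1$. Fix $r\ge1$ and $|J|=p-r$, and split the sets $I$ into two kinds.

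If $\sum_{j\in I\setminus J}b_j^J\le\Delta$, then $f(w^I,z_i)\le e^{1+\Delta}f(w^J,z_i)$ by (ii) and Eq.~\eqref{eq:loglip}. By (i), these sets contribute at most $(n\eps)^r/r!$ in total.

For every other $I$, multiply its term by $\sum_{j\in I\setminus J}b_j^J/\Delta\ge1$, and in the $j$th summand bound the $j$th factor by $M$. These sets contribute at most $\sum_{j\notin J}(b_j^J/\Delta)M\Phi(J\cup\{j\})\le(BM/\Delta)\Phi_{r-1}$. Hence
\[
r!\,\Phi_r\le(n\eps)^r+\frac{pBM}{\Delta}\,(r-1)!\,\Phi_{r-1},
\]
and by induction $r!\,\Phi_r\le(n\eps+pBM/\Delta)^r$.

Now let the examples be i.i.d. The examples in $I$ are independent of $w^I$, so each term of $\Phi(\emptyset)$ has expectation $\|\E_z\psi(f(A(S),z))\|_p^p$. There are $\binom{n+p}{p}\ge n^p/p!$ terms, and the lemma follows.
\end{proof}

\subsection{Stability of Gradient Descent}

To apply Lemma~\ref{lem:mom}, we run GD on samples $S$ of size up to $3n/2$, with objective $H_S=\frac1n\sum_{z\in S}f(\cdot,z)$. More generally, call $H$ \emph{admissible} if $H=\int f(\cdot,z)\,d\mu(z)$ for a nonzero measure $\mu$ of total mass at most $3/2$. This includes $\widehat F$, $H_S$ and $F$. For a step size $0<\eta\le1$, the iterates of GD on $H$ are
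\[
w_0=0,\qquad w_{t+1}=w_t-\eta\nabla H(w_t).
\]
We write $H_t=H(w_t)$ and measure time by $\tau_t=1+\gamma^2\eta t$. Note that $\tau_{t+1}\le2\tau_t$.

The next lemma is a minor variant of results of \citet{jt} and \citet{sk22}. Its second part uses the non-expansiveness argument of \citet{hardt}.

\begin{lemma}\label{lem:gd}
For admissible $H$ and all $t$, we have $H_t\le3/2$ and
\begin{equation}\label{eq:desc}
H_{t+1}\le H_t-\eta\Big(1-\frac{\eta H_t}2\Big)\|\nabla H(w_t)\|^2,
\qquad \sum_{j\ge t}\eta\|\nabla H(w_j)\|^2\le4H_t.
\end{equation}
Moreover, let $w_t$ and $w_t'$ be the iterates on $H_S$ and $H_{S'}$, where $S'$ is $S$ with the indices $I$ deleted. Then
\begin{equation}\label{eq:stab}
\|w_T-w_T'\|\le\sum_{i\in I}\frac\eta n\sum_{t<T}f(w_t,z_i).
\end{equation}
\end{lemma}

\subsection{Implicit bias of Gradient Descent}

It remains to bound the loss of the worst test example. The exponent $\kappa$ comes from the following fact.

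\begin{lemma}\label{lem:ball}
If $\|w-u_s/2\|\le s/(2\gamma)$, then $f(w,z)\le e^{\kappa s}$ for all $z$.
\end{lemma}

\begin{proof}
Let $v=w-u_s/2$. Then $w$ is the midpoint of $(1-\gamma)v$ and $u_s+(1+\gamma)v$. By Eq.~\eqref{eq:loglip}, the losses at these two points are at most $e^{(1-\gamma)s/2\gamma}$ and $e^{-s+(1+\gamma)s/2\gamma}$. Both bounds equal $e^{\kappa s}$, and $f$ is convex.
\end{proof}

Margin analyses of GD use the inequality $\|\nabla\log H\|\ge\gamma$ to bound $\|w_t\|$ by roughly $\gamma^{-1}\log(1/H_t)$ \citep{jt,nacson}. By also keeping track of the direction of the gradient, we obtain a ball of half the radius.

\begin{lemma}\label{lem:env}
Let $f$ be log-convex and $H$ admissible. For all $T$ and $z$,
\[
H_T\le\frac4{\tau_T},\qquad f(w_T,z)\le M(\tau_T),\qquad\text{where } M(\tau)=(C_0\tau)^\kappa,\quad C_0=31e^{11}.
\]
\end{lemma}

\begin{proof}
Let $g_t=-\nabla H(w_t)/H_t$ and $\theta_t=\eta H_t\le3/2$, so that $w_{t+1}-w_t=\theta_tg_t$. We have $\|g_t\|\le1$, and $g_t\cdot w^*\ge\gamma$ by Lemma~\ref{lem:dir}. By Eq.~\eqref{eq:desc}, $H_{t+1}\le H_t-\eta\gamma^2H_t^2/4$. Thus $1/H_{t+1}\ge1/H_t+\eta\gamma^2/4$, which proves the first claim.

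Let $\sigma_t=\theta_t\|g_t\|^2$ and $s_t=\sum_{j<t}\sigma_j$. Each step satisfies
\[
\Big\|\theta_tg_t-\frac{\sigma_t}{2\gamma}w^*\Big\|^2
=\theta_t\sigma_t\Big(1-\frac{g_t\cdot w^*}\gamma\Big)+\frac{\sigma_t^2}{4\gamma^2}\le\frac{\sigma_t^2}{4\gamma^2}.
\]
By the triangle inequality,
\[
\Big\|w_t-\frac{s_t}{2\gamma}w^*\Big\|\le\frac{s_t}{2\gamma},
\]
so $f(w_t,z)\le e^{\kappa s_t}$ by Lemma~\ref{lem:ball}. Next, Eq.~\eqref{eq:desc} gives $H_{t+1}\le H_t\exp(-\sigma_t+\theta_t\sigma_t/2)$ and $\sum_t\theta_t\sigma_t=\sum_t\eta^2\|\nabla H(w_t)\|^2\le6$. Therefore $e^{s_t}\le e^3H_0/H_t$, and
\begin{equation}\label{eq:env}
f(w_t,z)\le(31/H_t)^\kappa.
\end{equation}
If $H_T>1/\tau_T$, we are done. Otherwise, let $t_0\le T$ be the first time with $H_{t_0}\le1/\tau_T$. By Cauchy--Schwarz and Eq.~\eqref{eq:desc},
\[
\|w_T-w_{t_0}\|\le\sqrt{4\eta TH_{t_0}}\le2/\gamma.
\]
Let $t_1=\max\{t_0-1,0\}$. Then $f(w_{t_1},z)\le(31\tau_T)^\kappa$, by Eq.~\eqref{eq:env} if $t_0\ge1$ and by $f(0,z)\le1$ otherwise. Also, $\|w_T-w_{t_1}\|\le3/2+2/\gamma\le11\kappa$. Eq.~\eqref{eq:loglip} completes the proof.
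\end{proof}

\section{Generalization loss bounds}

\subsection{Gradient Descent}

We can now prove our main upper bound.

\begin{theorem}\label{thm:gd}
Let $f$ be log-convex. For every $T$, GD on $\widehat F$ with step size $\eta\le1$ satisfies
\[
\|F(w_T)\|_p\le\frac C\tau+(C\tau)^\kappa\,\frac pn,\qquad\text{where }\tau=1+\gamma^2\eta T.
\]
In particular, let $T$ be the largest integer with $C\tau_T\le(n/p)^{2\gamma/(1+\gamma)}$, or $T=0$ if there is none. Then
\[
\|F(w_T)\|_p\le3C^2\,(p/n)^{2\gamma/(1+\gamma)}.
\]
\end{theorem}

To avoid a logarithmic factor, we split the run in two. Early on, every example has a small influence. Afterwards, the total influence grows only logarithmically with time.

\begin{proof}
Let $C_1=e^4C_0$, so that $M(x)/\gamma^2\le(C_1x)^\kappa$. Define $\tau_*$ by $\tau_*(C_1\tau_*)^\kappa=n/p$. Let $t_*$ be the largest $t\le T$ with $\tau_t\le\tau_*$, or $t_*=0$ if there is none. By Lemma~\ref{lem:env}, on every sample of size at most $n+p$ and for every $i$,
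\[
\frac\eta n\sum_{t<t_*}f(w_t,z_i)\le\frac{\tau_*M(\tau_*)}{\gamma^2n}\le\frac1p.
\]
By Eq.~\eqref{eq:stab}, condition (ii) of Lemma~\ref{lem:mom} holds with $b_i=\frac\eta n\sum_{t_*\le t<T}f(w_t,z_i)$. Take $\psi(x)=\min\{x,M(\tau)\}$. By Lemma~\ref{lem:env}, $F(w_T)=\E_z\psi(f(w_T,z))$, and condition (i) holds with $\eps=4e^{1+\Delta}/\tau$.

If $\tau\le\tau_*$, then $B=0$, and $\Delta=1$ gives $\|F(w_T)\|_p\le4e^2/\tau$.

If $\tau>\tau_*$, then $\tau_{t_*}\ge\tau_*/2$. Using $x\le2\log(1+x)$ for $x=\gamma^2\eta/\tau_t\le1$, we get
\begin{equation}\label{eq:area}
\sum_ib_i\le\sum_{t_*\le t<T}\frac{4\eta}{\tau_t}\le\frac8{\gamma^2}\log\frac{\tau}{\tau_{t_*}}.
\end{equation}
So we may take $\Delta=\log(2\tau/\tau_*)$ and $B=8\Delta/\gamma^2$. Lemma~\ref{lem:mom} gives
\[
\|F(w_T)\|_p\le\frac{8e}{\tau_*}+\frac{8pM(\tau)}{\gamma^2n}\le(8e+8)(C_1\tau)^\kappa\,\frac pn,
\]
since $1/\tau_*=(C_1\tau_*)^\kappa p/n$. By Eq.~\eqref{eq:kappa}, this proves the first claim.

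For the second claim, let $x=(n/p)^{1/(1+\kappa)}$. If $x\ge C$, then $x/2\le C\tau\le x$, and the bound is at most $(2C^2+1)/x$. If $x<C$, then $F(w_0)\le1\le C/x$.
\end{proof}

Taking instead $\psi(x)=\min\{x,1\}$, $\Delta=1$ and $t_*=0$ in Eq.~\eqref{eq:area} bounds the zero-one error under the exponential loss:
\begin{equation}\label{eq:01}
\big\|\Pr\nolimits_z(w_T\cdot z\le0)\big\|_p\le\frac{4e^2}\tau+\frac{8p\log\tau}{\gamma^2n}.
\end{equation}

\subsection{Stochastic Gradient Descent}

One-pass SGD starts at $w_0=0$ and sets $w_{t+1}=w_t-\eta\nabla f(w_t,z_{t+1})$ for $t<n$. With a small enough step size it stays near GD on the population loss, and so inherits the bounds of Lemma~\ref{lem:env}.

\begin{theorem}\label{thm:sgd}
Let $f$ be log-convex. There is a step size $\eta\ge0$, depending only on $n,p,\gamma$, for which one-pass SGD satisfies $F(w_n)\le C(p/n)^{2\gamma/(1+\gamma)}$ with probability at least $1-e^{-p}$.
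\end{theorem}

\subsection{The minimum-norm rule}

Lemma~\ref{lem:ball} does not require log-convexity. We can force the model into its ball by choosing
\[
\widehat w_s=\arg\min\big\{\|w\|:\ f(w,z_i)\le e^{-s}\text{ for all }i\big\}.
\]
For the exponential loss, this is a rescaled hard-margin SVM. As in the leave-one-out bound of \citet{jh}, its stability is controlled by the dual variables.

\begin{lemma}\label{lem:mn}
Let $s>0$. On every sample, $f(\widehat w_s,z)\le e^{\kappa s}$ for all $z$. Moreover, there are $b_i\ge0$ with $\sum_ib_i\le s/\gamma^2$ such that deleting any set $I$ of examples moves $\widehat w_s$ by at most $\sum_{i\in I}b_i$.
\end{lemma}

\begin{theorem}\label{thm:mn}
There is $s\ge0$, depending only on $n,p,\gamma$, such that $\|F(\widehat w_s)\|_p\le C(p/n)^{2\gamma/(1+\gamma)}$ for every objective satisfying Assumptions~\ref{as:real} and~\ref{as:self}.
\end{theorem}

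\begin{proof}
Let $x=(n/p)^{1/(1+\kappa)}$. If $x<e^6$, take $s=0$; then $\widehat w_s=0$ and $F(0)\le e^6/x$. Otherwise take $s=\log x-4\ge2$. By Lemma~\ref{lem:mn}, the value $f=f(\widehat w_s,z)$ satisfies
\[
f\le\min\{f,1\}+e^{\kappa s}\,\mathbf 1\{f>1\}.
\]
Apply Lemma~\ref{lem:mom} with $B=s/\gamma^2$ to each term. For the first, take $\Delta=1$ and $\eps=12e^{-s}$. For the second, take $\Delta=s-1$ and $\eps=0$. Since $s\le e^{s/2}\le e^{\kappa s}$ and $s/(s-1)\le2$,
\[
\|F(\widehat w_s)\|_p\le12e^{-s}+\frac{3pe^{\kappa s}}{\gamma^2n}\le12e^{-s}+3x^\kappa\,\frac pn=\frac{12e^4+3}x.\qedhere
\]
\end{proof}

\subsection{Gradient Descent without log-convexity}

For GD on a general objective, the exponent $\kappa$ is replaced by $2\kappa$, and the resulting rate cannot be improved.

\begin{theorem}\label{thm:gen}
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:real} and~\ref{as:self}, GD with $\eta\le1$ satisfies, for $\tau=\tau_T$,
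\[
\|F(w_T)\|_p\le\log^2(e^2\tau)\Big(\frac8\tau+(e^5\tau)^{2\kappa}\,\frac pn\Big).
\]
For a suitable $T$, this gives $\|F(w_T)\|_p\le C(p/n)^\gamma\log^2(en)$.
\item[(ii)] Fix $\gamma\le1/11$ and $\zeta>0$. For every large enough $n$, there are an objective on $\R^3$ and a distribution such that, with probability at least $1/3$,
\[
F(w_T)\ge n^{-\gamma-\zeta}\qquad\text{for all }T\ge0\text{ and all }\eta\in(0,1].
\]
The objective satisfies Assumption~\ref{as:real} and $\|\nabla^2f\|_{\rm op}\le\|\nabla f\|\le f$.
\end{enumerate}
\end{theorem}

The instance in (ii) consists of logistic losses with widely separated weights, and one rare exponential loss. GD handles the logistic terms one at a time, and so performs a sequence of approximate projections. These carry it around a good model at an almost constant distance, and out of the ball of Lemma~\ref{lem:ball}. Rotating a vector by many small projections is a classical device, used for example by \citet{evron} in continual learning. The proof appears in Appendix~\ref{app:gen}.

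\section{Applications to separable linear classification}

We return to $f(w,z)=e^{-w\cdot z}$, to which all of our upper bounds apply.

\subsection{Linear predictors}

A distribution on two points shows that Theorems~\ref{thm:gd}--\ref{thm:mn} are tight. As usual for minimax bounds, it depends on $n$.

\begin{theorem}\label{thm:low}
There are two distributions $\D_+,\D_-$ on the unit disk of $\R^2$, each with margin $\gamma$, such that:
\begin{enumerate}
\item[(i)] For every algorithm, possibly randomized, that outputs $w\in\R^2$, under one of them
\[
F(w)\ge\tfrac18(p/n)^{2\gamma/(1+\gamma)}\qquad\text{with probability at least }e^{-p}.
\]
\item[(ii)] Under either of them, with probability at least $e^{-p}$, GD with $\eta\le1$ satisfies for all $T$
\[
F(w_T)\ge\frac1{16\tau_T}+\tau_T^\kappa\,\frac p{8n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a=\sqrt{(1-\gamma)/2}$ and $b=\sqrt{(1+\gamma)/2}$, and set
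\[
z_0=(\gamma/a,0),\qquad z_\pm=(-a,\pm b),\qquad w_\pm^*=(a,\pm b).
\]
The vectors $z_\pm$ and $w_\pm^*$ have unit norm, and $\|z_0\|^2=2\gamma^2/(1-\gamma)\in[2\gamma^2,4\gamma^2]$ is at most $1$. Moreover,
\[
w_\pm^*\cdot z_0=w_\pm^*\cdot z_\pm=\gamma,\qquad \tfrac12(z_++z_-)=-\kappa z_0.
\]
Let $\D_\pm$ give mass $q=p/8n$ to $z_\pm$ and the remaining mass to $z_0$. The sample contains only $z_0$ with probability $(1-q)^n\ge e^{-p/4}\ge2e^{-p}$. Condition on this event.

(i) The output $w$ has the same conditional law under both distributions. Let $m=w\cdot z_0$. At least one of $w\cdot z_\pm$ is at most $-\kappa m$, so for one fixed sign this happens with probability at least $1/2$. For that sign,
\[
F(w)\ge\tfrac12\max\{e^{-m},qe^{\kappa m}\}\ge\tfrac12q^{1/(1+\kappa)}\ge\tfrac18(p/n)^{1/(1+\kappa)},
\]
where the last step uses $1/(1+\kappa)\le2/3$.

(ii) The iterates are multiples of $z_0$. The quantity $r_t=e^{w_t\cdot z_0}$ satisfies $r_0=1$ and $r_{t+1}=r_t\exp(\eta\|z_0\|^2/r_t)$. Its increments therefore lie between $\eta\|z_0\|^2$ and $2\eta\|z_0\|^2$, so $\tau_T\le r_T\le8\tau_T$. Finally, $F(w_T)=(1-q)/r_T+qr_T^\kappa$.
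\end{proof}

\subsection{Arbitrary predictors}

In logistic regression, nonlinear predictors can be much better than linear ones \citep{foster}. The same is true here. Allow the learner to output any $h:\R^d\to[-\infty,\infty]$, with test loss $\E e^{-yh(x)}$. Let $R_n(\gamma)$ be the minimax expected test loss over distributions on the unit ball with margin $\gamma$, in arbitrary dimension. The rate changes at $\kappa=1$, that is, at $\gamma=1/3$.

\begin{theorem}\label{thm:imp}
We have
\begin{align*}
\frac18\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}\le R_n(\gamma)&\le2\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}&&\text{if }\gamma\le\tfrac13,\\
\frac1{4n}\le R_n(\gamma)&\le\frac6{(3\gamma-1)n}&&\text{if }\tfrac13<\gamma\le\tfrac12.
\end{align*}
\end{theorem}

The reason is that the SVM, scaled to have training margins at least $1$, never has a test margin below $-\kappa$. When $\kappa<1$, it can therefore label most test points with certainty.

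\begin{thebibliography}{99}\small
\bibitem[Evron et al.(2022)]{evron} I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro and D.~Soudry. How catastrophic can catastrophic forgetting be in linear regression? \emph{COLT}, 2022.
\bibitem[Foster et al.(2018)]{foster} D.~Foster, S.~Kale, H.~Luo, M.~Mohri and K.~Sridharan. Logistic regression: the importance of being improper. \emph{COLT}, 2018.
\bibitem[Hanneke and Kontorovich(2026)]{hk} S.~Hanneke and A.~Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
\bibitem[Hardt et al.(2016)]{hardt} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Jaakkola and Haussler(1999)]{jh} T.~Jaakkola and D.~Haussler. Probabilistic kernel regression models. \emph{AISTATS}, 1999.
\bibitem[Ji and Telgarsky(2018)]{jt} Z.~Ji and M.~Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
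\bibitem[Ji et al.(2020)]{jdst} Z.~Ji, M.~Dud\'ik, R.~Schapire and M.~Telgarsky. Gradient descent follows the regularization path for general losses. \emph{COLT}, 2020.
\bibitem[Mease and Wyner(2008)]{mease} D.~Mease and A.~Wyner. Evidence contrary to the statistical view of boosting. \emph{JMLR}, 9, 2008.
\bibitem[Nacson et al.(2019)]{nacson} M.~S.~Nacson, J.~Lee, S.~Gunasekar, P.~Savarese, N.~Srebro and D.~Soudry. Convergence of gradient descent on separable data. \emph{AISTATS}, 2019.
\bibitem[Schliserman and Koren(2022)]{sk22} M.~Schliserman and T.~Koren. Stability vs implicit bias of gradient methods on separable data and beyond. \emph{COLT}, 2022. arXiv:2202.13441.
\bibitem[Schliserman and Koren(2023)]{sk23} M.~Schliserman and T.~Koren. Tight risk bounds for gradient descent on separable data. arXiv:2303.01135, 2023.
\bibitem[Shamir(2021)]{shamir} O.~Shamir. Gradient methods never overfit on separable data. \emph{JMLR}, 22, 2021.
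\bibitem[Soudry et al.(2018)]{soudry} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\bibitem[Telgarsky(2022)]{telgarsky} M.~Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. \emph{COLT}, 2022.
\bibitem[Wu et al.(2025)]{wu} J.~Wu, P.~Bartlett, M.~Telgarsky and B.~Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. arXiv:2502.13283, 2025.
\end{thebibliography}

\appendix

\section{Proofs of Sections 2 and 3}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
Let $v$ be a limit point of $\gamma u_s/s$ as $s\to\infty$, so that $\|v\|\le1$. By log-convexity,
\[
-s\ge\log f(w,z)+\nabla\log f(w,z)\cdot(u_s-w).
\]
Multiplying by $\gamma/s$ and passing to the limit gives $\nabla\log f(w,z)\cdot v\le-\gamma$. Take $w^*=v/\|v\|$. Integrating along $w^*$ from the origin gives $f(sw^*/\gamma,z)\le e^{-s}$.
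\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
Since $f(w,z)\le e^{\|w\|}$, we may differentiate under the integral. Thus $H$ is convex, $\|\nabla H\|\le H$, $\|\nabla^2H\|_{\rm op}\le H$ and $H_0\le3/2$.

Suppose that $H_t\le3/2$ and $g=\nabla H(w_t)\ne0$; the case $g=0$ is trivial. By convexity, the set of $a\in[0,\eta]$ with $H(w_t-ag)\le H_t$ is an interval $[0,a_*]$, and $a_*>0$. On this interval the Hessian has norm at most $H_t$, so
\[
H(w_t-a_*g)\le H_t-a_*(1-a_*H_t/2)\|g\|^2<H_t.
\]
By continuity, $a_*=\eta$. Induction now gives $H_t\le3/2$ and the first part of Eq.~\eqref{eq:desc}. The second part follows by summing, since $1-\eta H_t/2\ge1/4$.

For Eq.~\eqref{eq:stab}, note that $H_{S'}(w_t)\le H_S(w_t)\le3/2$ and $H_{S'}(w_t')\le3/2$. By convexity, $0\preceq\nabla^2H_{S'}\preceq\frac32\,\mathrm{Id}$ on the segment $[w_t,w_t']$. A gradient step on $H_{S'}$ therefore does not increase the distance between these points. Hence
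\[
\|w_{t+1}-w_{t+1}'\|\le\|w_t-w_t'\|+\frac\eta n\sum_{i\in I}\|\nabla f(w_t,z_i)\|.
\]
Apply Assumption~\ref{as:self} and sum over $t$.
\end{proof}

\section{Proofs of Section 4}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
By Eq.~\eqref{eq:kappa}, there is $C_2$ such that $4000\,xM(x)/\gamma^4\le(C_2x)^{1+\kappa}$ for all $x>0$. Let $\tau=(n/p)^{1/(1+\kappa)}/C_2$. If $\tau\le1$, take $\eta=0$ and use $F(0)\le1\le1/\tau$. Otherwise define $\eta$ by $1+\gamma^2\eta n=\tau$. Then
\begin{equation}\label{eq:eta}
\frac{\eta M(\tau)}{\gamma^2}\le\frac{\tau M(\tau)}{\gamma^4n}\le\frac1{4000p}.
\end{equation}
Let $x_t$ be the iterates of GD on $F$ with this step size, and let $X_t=\|w_t-x_t\|^2$. Write $w_{t+1}-x_{t+1}=e_t+d_t$, where
\[
e_t=w_t-\eta\nabla F(w_t)-x_{t+1},\qquad d_t=\eta\big(\nabla F(w_t)-\nabla f(w_t,z_{t+1})\big).
\]
Condition on the first $t$ examples and suppose that $X_t\le1$. Then $F\le e$ on $[x_t,w_t]$. Since $e\eta\le2$, the gradient step is non-expansive there, and $\|e_t\|^2\le X_t$. By Lemma~\ref{lem:env} and Eq.~\eqref{eq:loglip}, $f(w_t,z)\le eM(\tau_t)$ and $F(w_t)\le4e/\tau_t$. So $d_t$ has mean zero, and
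\[
\|d_t\|\le2e\eta M(\tau)\le\frac1{6p},\qquad \E\|d_t\|^2\le v_t:=\frac{4e^2\eta^2M(\tau_t)}{\tau_t}.
\]
We have $X_{t+1}\le X_t+Y_t$ for $Y_t=2e_t\cdot d_t+\|d_t\|^2$, and $|Y_t|\le3\|d_t\|\le1/2p$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E e^{2pY_t}\le1+(2p+36p^2)v_t\le e^{40p^2v_t}.
\]
Since $M(\tau_t)\le M(\tau)\sqrt{\tau_t/\tau}$ and $\gamma^2\eta/\sqrt{\tau_t}\le3(\sqrt{\tau_{t+1}}-\sqrt{\tau_t})$, Eq.~\eqref{eq:eta} gives
\[
\sum_{t<n}v_t\le\frac{12e^2\eta M(\tau)}{\gamma^2}\le\frac1{40p}.
\]
The process $\exp(2pX_t-40p^2\sum_{j<t}v_j)$, stopped when $X_t$ first exceeds $1$, is a supermartingale starting at $1$. So $X_t$ exceeds $1$ by time $n$ with probability at most $e^{-2p+p}$. Outside this event, $F(w_n)\le4e/\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mn}]
Write $w=\widehat w_s$. It is the projection of the origin onto a closed convex set containing $u_s$. Hence $w\cdot(u_s-w)\ge0$, that is, $\|w-u_s/2\|\le\|u_s\|/2$. Lemma~\ref{lem:ball} gives the first claim.

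The point $u_{2s}$ is strictly feasible. So the active constraints have nonzero gradients at $w$, and the KKT conditions hold:
\[
w=\sum_{i\text{ active}}b_i\nu_i,\qquad b_i\ge0,\qquad \nu_i=-\frac{\nabla f(w,z_i)}{\|\nabla f(w,z_i)\|}.
\]
Set $b_i=0$ and $\nu_i=0$ for inactive $i$. For active $i$, Eq.~\eqref{eq:loglip} gives $f(u_{2s}-s\nu_i,z_i)\le e^{-s}=f(w,z_i)$. By convexity, $\nu_i\cdot(u_{2s}-w)\ge s$. Therefore
\[
s\sum_ib_i\le w\cdot(u_{2s}-w)\le\|u_{2s}\|^2/4\le s^2/\gamma^2.
\]
Finally, let $Q$ be the feasible set after deleting $I$. The same KKT conditions show that $w$ is the projection of $\sum_{i\in I}b_i\nu_i$ onto $Q$. The new output is the projection of $0$ onto $Q$, and projections are non-expansive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(i)]
Let $s=1+\log\tau$ and $\Lambda=(s+1)^2$. For admissible $H$, convexity gives
\[
\|w_{t+1}-u_s\|^2\le\|w_t-u_s\|^2-2\eta H_t+3\eta e^{-s}+\eta^2\|\nabla H(w_t)\|^2.
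\]
Summing and using Eq.~\eqref{eq:desc},
\[
\|w_T-u_s\|^2+2\eta\sum_{t<T}H_t\le\frac{s^2}{\gamma^2}+\frac3{e\gamma^2}+6\le\frac\Lambda{\gamma^2}.
\]
This has three consequences. First, $f(w_T,z)\le e^{-s+(s+1)/\gamma}\le M:=(e^3\tau)^{2\kappa}$. Second, the weights in Eq.~\eqref{eq:stab} sum to at most $B=\Lambda/2\gamma^2$. Third, since $H_t$ is nonincreasing, $\tau H_T\le3/2+\Lambda/2\le\Lambda$. Lemma~\ref{lem:mom} with $\psi(x)=\min\{x,M\}$ and $\Delta=1$, together with $\gamma^{-2}\le e^{4\kappa}$, gives the bound. For the last claim, take the largest $T$ with $e^5\tau_T\le(n/p)^\gamma$, or $T=0$ if there is none, and recall that $\gamma=1/(1+2\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(ii)]
\emph{Step 1: a path on the sphere.}
Choose unit vectors $o,v_1,v_2\in\R^3$ with $o\perp v_1,v_2$ and $v_1\cdot v_2=1/3$. For $|a|\le\pi/3$, define
\[
\xi(a)=o\cos a+v\sin a,\qquad \nu(a)=-o\sin a+v\cos a,
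\]
where $v=v_1$ if $a\le0$ and $v=v_2$ if $a>0$. For an even integer $K$, let $\phi=2\pi/3K$ and $a_j=-\pi/3+j\phi$. Write $\xi_j=\xi(a_j)$ and $\nu_j=\nu(a_j)$ for $0\le j\le K$. These unit vectors have the following properties.
\begin{enumerate}
\item[(a)] $\nu_j\cdot\xi_j=0$, and $\xi_{j-1}=\xi_j\cos\phi-\nu_j\sin\phi$ for $j\ge1$.
\item[(b)] $\nu_i\cdot\xi_j>0$ for $i<j$. Indeed, this product is $-\sin a_i\cos a_j+\frac13\cos a_i\sin a_j$ if $a_i\le0<a_j$, and is $\sin(a_j-a_i)$ otherwise.
\item[(c)] $\xi_0\cdot\xi_K=\frac14-\frac34\cdot\frac13=0$.
\item[(d)] There is $\omega$ with $\|\omega\|\le11$, $\omega\cdot\xi_K\le-1$ and $\omega\cdot\nu_j\ge1$ for all $j$.
\end{enumerate}
For (d), define $\omega$ by $\omega\cdot o=-4$, $\omega\cdot v_1=9$ and $\omega\cdot v_2=1$. Then $\|\omega\|^2=101.5$ and $\omega\cdot\xi_K=-2+\sqrt3/2$. For $a\le0$ we have $\omega\cdot\nu(a)=4\sin a+9\cos a\ge9/2-2\sqrt3>1$. For $a>0$ we have $\omega\cdot\nu(a)=4\sin a+\cos a\ge1$.

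\medskip\noindent\emph{Step 2: the instance.}
Choose $\vartheta\in(0,1/2)$ with $\gamma/(1-\vartheta)<\gamma+\zeta$. Next choose $K$ with $\cos^K\phi\ge1-\vartheta/2$. Then choose $\lambda>0$ with
\[
25\lambda\le\min\{\vartheta/2,\ \cos^{K-1}\!\phi\,\sin\phi\}.
\]
These parameters do not depend on $n$. Let $\rho=\log n/(1-\vartheta)$, $s=\gamma\rho$ and $u=-\rho\xi_0$. With $\ell(x)=\log(1+e^{-x})$, define on $\mathcal Z=\{0,\dots,K\}$
\[
f(w,0)=e^{-s+\xi_K\cdot(w-u)},\qquad f(w,j)=c_j\,\ell(\nu_j\cdot(w-u)),\quad c_j=\frac{\lambda^je^{-s}}{1+\rho}\quad(j\ge1).
\]
Example $0$ has probability $1/n$, and the remaining mass is uniform on $\{1,\dots,K\}$.

Since $\ell''\le|\ell'|\le\ell$, we have $\|\nabla^2f\|_{\rm op}\le\|\nabla f\|\le f$. By (c) and $\ell(x)\le1+|x|$, all losses at the origin are at most $e^{-s}$. So we may take $u_t=0$ for $t\le s$. For $t>s$, take $u_t=u+(t-s)\omega$. Its norm is at most $t/\gamma$ because $\gamma\le1/11$. Its losses are at most $e^{-t}$ by (d) and $\ell(x)\le e^{-x}$. Thus Assumption~\ref{as:real} holds.

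With probability tending to $1/e>1/3$, the sample omits example $0$, and each $j\ge1$ has empirical frequency $\pi_j\in[1/2K,2/K]$. We work on this event. Then
\[
\widehat F(w)=\sum_{j=1}^K\beta_j\,\ell(\nu_j\cdot(w-u)),\qquad\beta_j=\pi_jc_j.
\]
This function is convex and $1$-smooth, so the GD map $G(w)=w-\eta\nabla\widehat F(w)$ is non-expansive.

\medskip\noindent\emph{Step 3: GD follows a polygon.}
Let $x_j=u+\rho\cos^j\!\phi\;\xi_j$, so that $x_0=0$. By (a), $x_j-x_{j-1}=L_j\nu_j$ with $L_j=\rho\cos^{j-1}\!\phi\,\sin\phi$. Note that $\sum_jL_j\le\rho K\phi\le3\rho$.

Consider $x=x_{j-1}+r\nu_j$ with $0\le r\le L_j$. Then $\nu_j\cdot(x-u)=r-L_j$. For $i<j$, the affine function $\nu_i\cdot(x-u)$ is nonnegative at $x_{j-1}$ and positive at $x_j$, by (a) and (b). Hence it is at least $cr$, where $c=\min_{i<j}\nu_i\cdot(x_j-u)/L_j>0$ depends only on $K$. Using $-\ell'(y)=1/(1+e^y)$ and $\beta_i/\beta_j\le4\lambda^{i-j}$, we obtain
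\[
\|G(x)-(x+\eta\beta_j\nu_j)\|\le\eta\beta_j\big(e^{r-L_j}+4K\lambda^{-K}e^{-cr}+8\lambda\big).
\]
The three terms account for $i=j$, $i<j$ and $i>j$, respectively.

Walk from $x_{j-1}$ towards $x_j$ in $\lfloor L_j/\eta\beta_j\rfloor$ steps of length $\eta\beta_j\le1$. The walk ends within distance $1$ of $x_j$. Along it, the errors above sum to at most $1+4K\lambda^{-K}(1+1/c)+8\lambda L_j$. Since $G$ is non-expansive, the distance between GD and the walk grows by at most these errors. Doing this for $j=1,\dots,K-1$ gives a time $t_1$ with
\[
\|w_{t_1}-x_{K-1}\|\le24\lambda\rho+O_{K,\lambda}(1)\le25\lambda\rho
\]
for all large $n$, uniformly in $\eta$. By (a) and the choice of $\lambda$,
\[
\nu_K\cdot(w_{t_1}-u)\le-L_K+25\lambda\rho\le0,\qquad
\xi_K\cdot(w_{t_1}-u)\ge\rho\cos^K\!\phi-25\lambda\rho\ge\log n.
\]

\medskip\noindent\emph{Step 4: every stopping time is bad.}
For $t\le t_1$, we use $F\ge\widehat F/4$ and the monotonicity of the training loss:
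\[
F(w_t)\ge\frac{\widehat F(w_{t_1})}4\ge\frac{\beta_K\log2}4\ge\frac{\lambda^K\log2}{8K(1+\rho)}\,e^{-s}.
\]
Each GD step is a nonnegative combination of the $\nu_j$, and $\xi_K\cdot\nu_j\ge0$ for all $j$. So $\xi_K\cdot w_t$ is nondecreasing. For $t\ge t_1$, this gives $F(w_t)\ge f(w_t,0)/n\ge e^{-s}$. Since $e^{-s}=n^{-\gamma/(1-\vartheta)}$, both bounds exceed $n^{-\gamma-\zeta}$ for large $n$.
\end{proof}

\section{Proofs of Section 5}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
\emph{Upper bounds.}
Let $v=\widehat w_1$ be the shortest vector with $v\cdot z_i\ge1$ for all $i$. Apply Lemma~\ref{lem:mn} to a sample of size $n+1$. After deleting example $i$, its margin is at least $1-b_i$, and $\sum_ib_i\le1/\gamma^2$. By exchangeability, for every $c<1$,
\begin{equation}\label{eq:loo}
\Pr\nolimits_{S,z}(v\cdot z\le c)\le\frac1{(1-c)\gamma^2n}.
\end{equation}
If $\gamma\sqrt n\le1$, the predictor $h=0$ has loss $1$. Otherwise, take $h(x)=\log(\gamma\sqrt n)\,\mathrm{sign}(v\cdot x)$. By Eq.~\eqref{eq:loo} with $c=0$, its expected loss is at most $2/(\gamma\sqrt n)$.

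Now let $\gamma>1/3$, so that $\kappa<1$. By Lemma~\ref{lem:mn}, $yv\cdot x\ge-\kappa$ almost surely. Hence $|v\cdot x|>\kappa$ implies $y=\mathrm{sign}(v\cdot x)$. Let $h(x)=\pm\infty$ with this sign when $|v\cdot x|>\kappa$, and let $h(x)=0$ otherwise. By Eq.~\eqref{eq:loo} with $c=\kappa$, the expected loss is at most
\[
\frac1{(1-\kappa)\gamma^2n}=\frac2{\gamma(3\gamma-1)n}\le\frac6{(3\gamma-1)n}.
\]

\emph{Lower bounds.}
Let $\gamma\le1/3$ and $k=\min\{\lfloor\kappa^2\rfloor,n\}\ge1$. Let $\alpha,\beta>0$ satisfy $\alpha^2=1/(1+2\sqrt k)$ and $\beta^2=1-\alpha^2$. Let $x$ be uniform on the points $x_j=\alpha e_0+\beta e_j$, $1\le j\le4n$, where $e_0,\dots,e_{4n}$ are orthonormal. Give the label $-1$ to a uniformly random set $J$ of $k$ indices, and the label $+1$ to the others. The vector
\[
w=\frac\gamma\alpha e_0-\frac{2\gamma}\beta\sum_{j\in J}e_j
\]
satisfies $y_jw\cdot x_j=\gamma$ for all $j$, and $\|w\|=\gamma(1+2\sqrt k)\le1$. So every such distribution has margin at least $\gamma$.

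Suppose that the sample misses $r_+$ positive and $r_-$ negative points. Given the sample, each missed point is negative with probability $q=r_-/(r_++r_-)$. Since $qe^h+(1-q)e^{-h}\ge2\sqrt{q(1-q)}$, the conditional expected test loss is at least $2\sqrt{r_+r_-}/4n$. We have $r_+\ge2n$ and $\E\sqrt{r_-}\ge\E r_-/\sqrt k\ge\frac34\sqrt k$. Thus
\[
R_n(\gamma)\ge\frac{3\sqrt2}8\sqrt{\frac kn}.
\]
The stated bound follows from $\lfloor\kappa^2\rfloor\ge\kappa^2/2\ge1/(18\gamma^2)$.

For the last bound, give mass $1/2n$ to $e_2$, with a fixed label chosen uniformly at random. Give the remaining mass to $e_1$, with label $+1$. The margin is $1/\sqrt2\ge\gamma$. The sample misses $e_2$ with probability at least $1/2$, and in that case the expected loss at $e_2$ is at least $1$. Hence $R_n(\gamma)\ge1/4n$.
\end{proof}

\end{document}
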